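# Minimax Sample Complexity of Average-Reward Control with Linear Features under Span Contraction

Claude

*Autonomous unpublished manuscript*

## Abstract

We study average-reward control when the optimal $Q$-function is linear in $d$ known features. The learner has a generative model with noisy rewards, there are $A\ge2$ actions, and the Bellman operator is a $\gamma$-contraction in the span seminorm. Fix $A$ and $\gamma$, and let

$$\kappa=\frac{\log A}{\log(1/\gamma)},\qquad \chi=\max\{2,\kappa/2\}.$$

As $d\to\infty$, the minimax number of samples is $d^{\chi+o(1)}/\epsilon^2$ for estimating $Q^*$ to span error $\epsilon\le1/40$. It is $d^{\chi-1+o(1)}/\epsilon^2$ for finding an $\epsilon$-optimal policy when $\epsilon\le d^{-3/2}$. Neither bound depends on the number of states, and both exponents have a phase transition at $A\gamma^4=1$. The same exponents hold for discounted MDPs. The upper bounds rest on a span seminorm for random functions, in which the Bellman operator contracts toward any deterministic function once the moment order exceeds $\kappa$. The algorithm is not computationally efficient.

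## 1 Introduction

The average-reward criterion is the natural one for systems that run indefinitely, and such systems often have too many states for a table of values. Zhang, Zhang and Maguluri [1] gave finite-sample bounds for two algorithms in this setting. Their TD($\lambda$) result allows linear features but only evaluates a fixed policy. Their $Q$-learning result finds an optimal policy under a span contraction but is tabular.

This leaves the combination open: *if the Bellman operator is a span contraction and the features represent $Q^*$, how many samples does control require?* The tabular argument does not extend, because fitting the features can enlarge a span error by a factor of order $\sqrt d$. We answer the question without any completeness, coverage or action-gap assumption.

### 1.1 Contributions and Techniques

**Exact exponents.** For fixed $A\ge2$ and $\gamma\in(0,1)$, a generative model and one-step span contraction, we prove the following rates. The upper and lower bounds match up to factors $d^{o(1)}$.

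| Goal | $A\gamma^4\le1$ | $A\gamma^4>1$ |
|---|---|---|
| Estimate $Q^*$ in span, $\epsilon\le1/40$ | $d^2/\epsilon^2$ | $d^{\kappa/2}/\epsilon^2$ |
| Find an $\epsilon$-optimal policy, $\epsilon\le d^{-3/2}$ | $d/\epsilon^2$ | $d^{\kappa/2-1}/\epsilon^2$ |

Below the threshold, the exponents are those of problems in which actions do not affect the next state. Above it, they grow without bound as $\gamma\to1$. Under multi-step contraction we determine the exponents to within $1/2$.

**A seminorm for random functions.** We measure the disagreement within a distribution of candidate $Q$-functions by a $q$-th moment version of the span. The Bellman operator contracts it by $\gamma A^{1/q}$. For $q>\kappa$, a rollout of constant length therefore locates an informative Bellman equation, however large $d$ is.

**A multiscale Lyapunov function.** Counting the candidates that each equation eliminates would lose a factor of $d$ above the threshold. Instead, we charge a test of accuracy $t$ to the information that remains after the parameter is blurred at scale $t$.

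**Matching instances.** We construct exactly realizable MDPs in which useful rewards are hidden among $d^{\kappa/2-o(1)}$ action sequences.

### 1.2 Related Literature

**Average-reward learning.** The seminorm approach of [1] is developed in [2], and [3] treats asynchronous $Q$-learning under one-step span contraction. Minimax rates are known for tabular problems [4]. These control results scale with the number of states.

**Linear realizability.** Weisz, Amortila and Szepesvári [5] proved exponential lower bounds for linear $Q^*$, including in discounted MDPs, using exponentially many actions. Weisz, Szepesvári and György [6] reduced the number of actions to a polynomial for finite horizons. For fixed $A$, TensorPlan is polynomial when $V^*$ is linear [7], or when $Q^*$ is linear and transitions are deterministic [6]. The case of linear $Q^*$, fixed $A$ and stochastic transitions was left open in [6]. We determine the minimax exponents of its infinite-horizon version.

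Other positive results assume a gap [8], realizability for all policies [9], or coverability [10]. Multi-step operators are known to restore contraction after projection in discounted problems [11]. Reusing random trajectories [12] needs no realizability, but its power of $1/\epsilon$ grows with $\kappa$.

**Borrowed tools.** Our use of optimal design follows [9], elimination by Bellman consistency follows [7], and our policy evaluation step follows [12]. The Lyapunov function is related to chained mutual information [13] and to multiscale potentials in contextual search [14]. The lower bound uses nearly orthogonal vectors as in [8], geometrically shrinking values as in [5], and rounds of guessing with polynomial features as in [6].

## 2 The Average-Reward Problem Setting

An MDP has a finite state space $\mathcal S$ and actions $[A]=\{1,\dots,A\}$. Write $\mathcal Z=\mathcal S\times[A]$. A query at $z\in\mathcal Z$ returns a fresh reward in $[0,1]$ with mean $r(z)$ and a next state drawn from $P(\cdot|z)$. Let $e$ be the all-ones vector, and define

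$$V_Q(s)=\max_aQ(s,a),\qquad HQ(z)=r(z)+\sum_{s'}P(s'|z)V_Q(s'),\qquad \mathrm{sp}(f)=\max f-\min f.$$

Throughout, $H^J$ denotes $J$-fold composition.

**Assumption 1.** $\mathrm{sp}(HQ-HQ')\le\gamma\,\mathrm{sp}(Q-Q')$ for all $Q,Q'$.

Equivalently, any two rows of $P$ are within total variation distance $\gamma$. For one direction, take $Q'=0$ and let $Q$ be the indicator of a set of states. The other follows from $\mathrm{sp}(V_Q-V_{Q'})\le\mathrm{sp}(Q-Q')$.

We use the following standard consequences [15, Chapter 8]. The equation $HQ^*=Q^*+g^*e$ has a solution, unique up to a constant, where $g^*$ is the optimal average reward. It satisfies $\mathrm{sp}(Q^*)\le B:=1/(1-\gamma)$. Every stationary policy $\pi$ has a unique stationary distribution $\nu_\pi$, and its average reward $g^\pi$ satisfies

$$g^*-g^\pi=\sum_{s,a}\nu_\pi(s)\pi(a|s)\left[V_{Q^*}(s)-Q^*(s,a)\right].\tag{2.1}$$

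**Assumption 2.** For a known map $\phi:\mathcal Z\to\mathbb R^d$, write $Q_\theta(z)=\phi(z)^\top\theta$. There is a $\theta^*$ such that $Q^*-Q_{\theta^*}$ is constant.

An algorithm is given $\mathcal S$, $\phi$ and $\gamma$, and makes adaptive queries. Let $N_Q(d,\epsilon)$ be the smallest query budget with which some algorithm, on every instance satisfying both assumptions, returns $\hat Q$ with $\mathrm{sp}(\hat Q-Q^*)\le\epsilon$ with probability at least $3/4$. Define $N_\pi(d,\epsilon)$ in the same way for returning a stationary policy with $g^*-g^\pi\le\epsilon$.

## 3 Upper Bounds

Fix $q\ge4$ with $q>\kappa$. In this section and Appendix A, $C$ denotes constants depending only on $A,\gamma,q$.

### 3.1 Normalizing the Features

The Kiefer–Wolfowitz theorem [16] states that a finite set spanning $\mathbb R^d$ carries a distribution $\xi$ such that $\psi^\top(\mathbb E_\xi\psi\psi^\top)^{-1}\psi\le d$ for every member $\psi$. We apply it to the differences $\psi=\phi(z)-\phi(z')$, after restricting to their span, which can only reduce $d$. A change of coordinates then gives

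$$\|\psi\|_2\le1,\qquad \mathbb E_\xi\psi\psi^\top=I/d,\qquad\text{and hence}\qquad \mathrm{sp}(Q_\theta)\le\|\theta\|_2\le\sqrt d\,\mathrm{sp}(Q_\theta).\tag{3.1}$$

Subtracting one feature vector from all the others also gives $\|\phi(z)\|_2\le1$. We take $Q^*=Q_{\theta^*}$.

### 3.2 The Moment Span Seminorm

For a random variable $X$, write $\|X\|_{L^q}=(\mathbb E|X|^q)^{1/q}$. For a random function $U$ on $\mathcal Z$, define

$$\mathrm{sp}_q(U)=\max_{z,z'}\big\|(U(z)-U(z'))_+\big\|_{L^q}.$$

This seminorm vanishes on random constant functions and equals the span on deterministic functions. Also, $\|U(z)-U(z')\|_{L^q}\le2\,\mathrm{sp}_q(U)$ for every pair.

**Lemma 1.** *Under Assumption 1, for any real reward function, any random $Q$ and any deterministic $Q_0$,*

$$\mathrm{sp}_q(HQ-HQ_0)\le\gamma A^{1/q}\,\mathrm{sp}_q(Q-Q_0).$$

Since $q>\kappa$, we can fix $J$ with $(\gamma A^{1/q})^J\le1/8$. For a finitely supported distribution $\mu$ of parameters with mean $\bar\theta$, define its *spread* by

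$$M(\mu)=\mathrm{sp}_q(Q_\theta-Q_{\bar\theta}),\qquad\theta\sim\mu.$$

Let $(z,z')$ attain the maximum in this definition. The pair can be computed from the features alone.

A *probe* for $\mu$ is a random $y\in\mathcal Z$ obtained as follows. Start at $z$ or $z'$ with equal probability, draw $j$ uniformly from $\{0,\dots,J-1\}$, and make $j$ transitions, choosing each new action uniformly. Define

$$b_\theta=HQ_\theta-Q_\theta,\qquad f_\theta(y)=b_\theta(y)-b_\theta(z).$$

The true parameter satisfies $f_{\theta^*}\equiv0$.

**Lemma 2.** *Let $c_1=1/(128JA^J)$. With probability at least $c_1$, a probe $y$ satisfies $\|f_\theta(y)\|_{L^q(\mu)}\ge c_1M(\mu)$.*

### 3.3 Multiscale Elimination

The subroutine takes a center $\theta_c$, a radius $R$, a threshold $0<\alpha\le\min\{R,B\}$ and a failure probability $\delta\in(0,1)$. Put

$$\mathcal K=\{\theta:\|\theta-\theta_c\|_2\le R,\ \mathrm{sp}(Q_\theta)\le B\},\qquad t_0=\frac{c_1\alpha}{6},\qquad \eta=\frac{t_0}4,\qquad \ell=1+\log\frac R{\alpha\delta}.$$

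Let $W_0$ be a maximal $\eta$-separated subset of $\mathcal K$ in Euclidean distance. The subroutine also takes a closed convex set $\mathcal C$ of distributions on $W_0$. Its task is to delete candidates until no member of $\mathcal C$ is supported on those that remain.

Let $\mathcal T=\{2^it_0:i\ge0,\ 2^it_0\le4\min\{R,B\}\}$ and $L=|\mathcal T|$. For $t\in\mathcal T$, set

$$u_t=\frac{(t_0/t)^q}{4L},\qquad \sigma_t=\frac t{8\log(32A/u_t)}.$$

Let $I_t(\mu)$ be the mutual information between $\theta\sim\mu$ and $\theta+\sigma_tg$, where $g$ is an independent standard Gaussian vector. Our Lyapunov function is

$$F(\mu)=\sum_{t\in\mathcal T}\frac{I_t(\mu)}{t^2u_t}.$$

Finally, let $m=\lceil C_1\ell\rceil$ and $n_t=\lceil C_1\ell/t^2\rceil$, for a sufficiently large $C_1=C_1(A,\gamma,q)$.

> **Algorithm 1: Multiscale elimination**
>
> Set $W=W_0$. While some member of $\mathcal C$ is supported on $W$, perform the following round.
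>
> 1. Let $\mu$ maximize $F$ among those members. Find its pair $(z,z')$ and draw independent probes $y_1,\dots,y_m$.
> 2. For $t\in\mathcal T$ in decreasing order:
>    - Query $z$ and each $y_i$ a further $n_t$ times. Let $\hat f_\theta(y_i)$ be $f_\theta(y_i)$ with expectations replaced by averages over these samples.
>    - If $\mu\{\theta:|\hat f_\theta(y_i)|\ge2t\}\ge u_t$ for some $i$, delete from $W$ every $\theta$ with $|\hat f_\theta(y_i)|>t$ for that $i$, and end the round.
> 3. If no scale ended the round, leave the loop.
>
> Return $W$.

**Lemma 3.** *Algorithm 1 always uses at most $C\ell^6R^{q-2}\alpha^{-q}$ queries. Suppose that $\theta^*\in\mathcal K$ and that $M(\mu)\ge\alpha$ for every $\mu\in\mathcal C$. Then, with probability at least $1-\delta$, the returned set contains a point within $\eta$ of $\theta^*$ and supports no member of $\mathcal C$.*

The proof explains the number four in the threshold. Up to logarithms, a test at scale $t$ costs $t^{-2}$ queries and removes $(\alpha/t)^q$ units of information, out of a total of $R^2/t^2$. The cost at that scale is therefore $R^2\alpha^{-q}t^{q-4}$.

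### 3.4 Finite-Sample Bounds

For a randomized decision rule $\pi$, write $P_\pi f(z)=\sum_{s,a}P(s|z)\pi(a|s)f(s,a)$. We also consider the following weakening of Assumption 1.

**Assumption 1′.** For a known $C_0\ge1$, $\mathrm{sp}(P_{\pi_1}\cdots P_{\pi_j}f)\le C_0\gamma^j\,\mathrm{sp}(f)$ for all $j$, $f$ and $\pi_1,\dots,\pi_j$.

**Theorem 1.** *Let $q\ge4$ and $q>\kappa$.*

*(a) For $0<\epsilon\le1$, we have $N_Q(d,\epsilon)\le C\,d^{q/2}\log^6(2d)/\epsilon^2$.*

*(b) For $0<\epsilon\le d^{-3/2}$, we have $N_\pi(d,\epsilon)\le C\,d^{q/2-1}\log^6(2d)/\epsilon^2$.*

*(c) If also $q>\kappa+1$, both bounds hold with Assumption 1′ in place of Assumption 1, with $C$ depending also on $C_0$.*

## 4 Lower Bounds

The main family of instances is indexed by a hidden word $\omega\in[A]^p$. The agent guesses it one letter at a time. The first lemma supplies low-dimensional values for this game that obey the Bellman recursion exactly.

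**Lemma 4.** *Let $p\ge1$ and $0<\rho\le1/4$. There is a linear space $\mathcal U$ of functions of $\omega$, containing the constants and of dimension at most $C_Ap^4/\rho^2$, with elements $y_w$ indexed by words of length at most $p$, such that:*

*(a) $y_w(\omega)=1$ if $w$ is a prefix of $\omega$, and $y_w(\omega)\in[0,\rho]$ otherwise;*

*(b) $\max_ay_{wa}(\omega)=y_w(\omega)$ whenever $|w|<p$.*

After a guess, the agent may pay a random price to play again at much smaller stakes. The second lemma chooses the price so that, after wrong guesses, the reward carries no information about $\omega$.

**Lemma 5.** *Let $k\ge2$, $0<\rho\le1/4$ and $\lambda=2^k\rho^{k-1}$. For every finite $\mathcal X\subset[0,2\rho]$ there is a finitely supported random variable $\tau\in[1,2^k]$ with*

$$\lambda\,\mathbb E\big[((1+x/2)^k-\tau)_+\big]=x^k\qquad\text{for all }x\in\mathcal X.$$

**Theorem 2.** *Fix $A\ge2$, $\gamma\in(0,1)$ and $\zeta>0$. For all $d\ge d_0(A,\gamma,\zeta)$:*

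*(a) $N_Q(d,\epsilon)\ge d^{\chi-\zeta}/\epsilon^2$ for $0<\epsilon\le1/40$;*

*(b) $N_\pi(d,\epsilon)\ge d^{\chi-1-\zeta}/\epsilon^2$ for $0<\epsilon\le(1-\gamma)/(40\sqrt d)$.*

*The hard instances have known transitions and Bernoulli rewards.*

**Corollary 1.** *Fix $A\ge2$ and $\gamma\in(0,1)$. As $d\to\infty$, uniformly over the stated ranges,*

$$N_Q=\frac{d^{\chi+o(1)}}{\epsilon^2}\quad(\epsilon\le1/40),\qquad N_\pi=\frac{d^{\chi-1+o(1)}}{\epsilon^2}\quad(\epsilon\le d^{-3/2}).$$

*The same rates hold for $\gamma$-discounted MDPs with arbitrary transitions and a linear optimal $Q$-function. There the goals are sup-norm error $\epsilon\le1/80$, and a stationary policy that is $\epsilon$-optimal from a given initial state with $\epsilon\le d^{-3/2}$.*

With two actions, $\chi=2$ up to $\gamma=2^{-1/4}\approx0.84$. It is about $3.3$ at $\gamma=0.9$ and $34.5$ at $\gamma=0.99$. The hard instances also satisfy Assumption 1′. Under that assumption, the exponents are therefore determined to within $1/2$, and exactly when $A\gamma^3\le1$.

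## 5 Conclusion

With a generative model and fixed $A$ and $\gamma$, span contraction and realizability of $Q^*$ suffice for learning at the rate $\epsilon^{-2}$ with polynomial dependence on $d$. One-step span contraction gives exactly the same exponents as discounting.

Algorithm 1 scans all state-action pairs and maintains exponentially many candidates, and we do not know whether these exponents can be attained efficiently. We have also not closed the gap of at most $1/2$ under multi-step contraction.

# Appendices

## A Proofs in Section 3

### A.1 Proof of Lemma 1

Let $U=Q-Q_0$ and $D=V_Q-V_{Q_0}$, and let $\pi_0$ be greedy for $Q_0$. Then $D(s)\le\max_aU(s,a)$ and $D(s')\ge U(s',\pi_0(s'))$. Hence

$$(D(s)-D(s'))_+^q\le\sum_a\big(U(s,a)-U(s',\pi_0(s'))\big)_+^q.$$

Since $\pi_0$ is not random, $\|(D(s)-D(s'))_+\|_{L^q}\le A^{1/q}\mathrm{sp}_q(U)$.

For any $z,z'$, write $P(\cdot|z)-P(\cdot|z')=\beta(\nu-\nu')$ with $0\le\beta\le\gamma$ and probability vectors $\nu,\nu'$. Then

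$$(HQ-HQ_0)(z)-(HQ-HQ_0)(z')=\beta\sum_{s,s'}\nu(s)\nu'(s')\big(D(s)-D(s')\big).$$

Taking positive parts and applying Minkowski's inequality proves the claim. □

### A.2 Proof of Lemma 2

All norms here are in $L^q(\mu)$. Write $M=M(\mu)$, which we may assume is positive. We repeatedly use

$$\|X-\mathbb EX\|\le2\|X-c\|\qquad\text{for every constant }c.\tag{A.1}$$

Let $\tilde HQ=HQ-\mathbb E_\mu b_\theta$. This is a Bellman operator with modified rewards, so Lemma 1 applies to it.

**Step 1. The $J$-step residual is large.** Define

$$\begin{aligned}
X&=(Q_\theta-Q_{\bar\theta})(z)-(Q_\theta-Q_{\bar\theta})(z'),\\
Y&=(\tilde H^JQ_\theta-\tilde H^JQ_{\bar\theta})(z)-(\tilde H^JQ_\theta-\tilde H^JQ_{\bar\theta})(z'),\\
G&=(\tilde H^JQ_\theta-Q_\theta)(z)-(\tilde H^JQ_\theta-Q_\theta)(z').
\end{aligned}$$

Then $G=Y-X+c$ for a constant $c$. Since $\mathbb EX=0$ and $\|X\|\ge M$, (A.1) gives $\|X-c\|\ge M/2$. Applying Lemma 1 $J$ times gives $\|Y\|\le M/4$. Thus $\|G\|\ge M/4$.

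**Step 2. Passing to one-step residuals.** Let $K$ be the kernel on $\mathcal Z$ that makes one transition and then chooses a uniform action. Pointwise, $|\tilde HQ-\tilde HQ'|\le AK|Q-Q'|$.

Put $\tilde f_\theta=f_\theta-\mathbb E_\mu f_\theta$. We have $\tilde HQ_\theta=Q_\theta+\tilde f_\theta+c_\theta e$ for a scalar $c_\theta$. Therefore

$$|\tilde H^{j+1}Q_\theta-\tilde H^jQ_\theta-c_\theta e|=|\tilde H^j(Q_\theta+\tilde f_\theta)-\tilde H^jQ_\theta|\le A^jK^j|\tilde f_\theta|.$$

Summing over $j<J$ at $z$ and at $z'$ gives $|G|\le2JA^J\,\mathbb E_y|\tilde f_\theta(y)|$. With $h(y)=\|\tilde f_\theta(y)\|$, Minkowski's inequality yields

$$\mathbb E_yh(y)\ge\frac M{8JA^J}=16c_1M.$$

**Step 3. Putting together.** By (A.1) and Lemma 1,

$$h(y)\le2\|f_\theta(y)-f_{\bar\theta}(y)\|\le4\,\mathrm{sp}_q(b_\theta-b_{\bar\theta})\le8M.$$

It follows that $h(y)\ge8c_1M$ with probability at least $c_1$. Finally, $\|f_\theta(y)\|\ge h(y)/2$ by (A.1). □

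### A.3 Proof of Lemma 3

Both $L$ and $\log(32A/u_t)$ are at most $C\ell$.

**Part (1): the number of queries.** This part holds for every outcome of the samples.

*Step 1. Tests are stable under blurring.* Fix an empirical test $\hat f_\theta=\hat f_\theta(y_i)$, viewed as a function of $\theta\in\mathbb R^d$. Up to a constant, it is a signed sum of two linear terms and two averages of maxima of $A$ linear terms. Every feature has norm at most one.

Hence $|\hat f_{\theta+\sigma_tg}-\hat f_\theta|/(4\sigma_t)$ is bounded by a convex combination of variables, each a maximum of at most $A$ absolute values of centered Gaussians of variance at most one. By Jensen's inequality, its exponential has mean at most $2A\exp(1/2)\le4A$. Markov's inequality gives, for every $\theta$,

$$\mathbb P_g\big(|\hat f_{\theta+\sigma_tg}-\hat f_\theta|\ge t/2\big)\le4A\exp\left(-\frac t{8\sigma_t}\right)=\frac{u_t}8.\tag{A.2}$$

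*Step 2. Negative drift.* Suppose a round with maximizer $\mu$ ends at scale $t$ and is followed by a round with maximizer $\mu'$. Let $p,p'$ be the densities of $\theta+\sigma_tg$ under $\mu,\mu'$. Let $E=\{\theta:|\hat f_\theta|\ge3t/2\}$ for the test that ended the round.

The distribution $\mu$ gives mass at least $u_t$ to $\{|\hat f_\theta|\ge2t\}$, while $\mu'$ is supported on $\{|\hat f_\theta|\le t\}$. By (A.2), $p(E)\ge7u_t/8$ and $p'(E)\le u_t/8$.

Up to a constant, $I_t$ is the differential entropy of the blurred distribution, so it is concave. Using $(1+x)\log(1+x)+(1-x)\log(1-x)\ge x^2$ and then Cauchy–Schwarz on $E$, we get

$$I_t\Big(\frac{\mu+\mu'}2\Big)-\frac{I_t(\mu)+I_t(\mu')}2\ge\int\frac{(p-p')^2}{4(p+p')}\ge\frac{(p(E)-p'(E))^2}{4(p(E)+p'(E))}\ge\frac{u_t}8.$$

Since $\mathcal C$ is convex, $(\mu+\mu')/2$ was feasible when $\mu$ was chosen. Concavity at the other scales gives

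$$F(\mu)\ge F\Big(\frac{\mu+\mu'}2\Big)\ge\frac{F(\mu)+F(\mu')}2+\frac1{8t^2}.$$

Thus $F(\mu)-F(\mu')\ge1/(4t^2)$.

*Step 3. Summing.* We have

$$0\le I_t(\mu)\le\mathbb E_\mu\,\mathrm{KL}\big(\mathcal N(\theta,\sigma_t^2I)\,\|\,\mathcal N(\theta_c,\sigma_t^2I)\big)\le\frac{R^2}{2\sigma_t^2}.$$

Since $q\ge4$ and $t\le4R$,

$$0\le F\le C\ell^3R^2\alpha^{-q}\sum_{t\in\mathcal T}t^{q-4}\le C\ell^4R^{q-2}\alpha^{-q}.$$

Let $t(i)$ be the last scale used in round $i$. The final round has $t(i)^{-2}\le t_0^{-2}\le CR^{q-2}\alpha^{-q}$. Together with Step 2, this gives

$$\sum_it(i)^{-2}\le C\ell^4R^{q-2}\alpha^{-q}.$$

The scales are geometric and at most $4B$, so round $i$ uses at most $C\ell^2/t(i)^2$ queries. This proves the query bound. Since $t(i)\le4R$, there are also at most $C\ell^4(R/\alpha)^q$ rounds, with a constant independent of $C_1$.

**Part (2): correctness.** Fix $\theta^\circ\in W_0$ within $\eta$ of $\theta^*$. Since $b_{\theta^*}$ is constant,

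$$|f_\theta(y)|\le\mathrm{sp}(b_\theta-b_{\theta^*})\le2\,\mathrm{sp}(Q_\theta-Q^*).$$

Thus $|f_{\theta^\circ}(y)|\le t_0/2$, and $|f_\theta(y)|\le4\min\{R,B\}$ on $W_0$.

Condition on the start of a round, and imagine that samples for all scales are drawn once the probes are chosen. For each fixed $\theta\in W_0$, probe and scale, Hoeffding's inequality gives

$$\mathbb P\big(|\hat f_\theta-f_\theta|>t/2\big)\le\delta':=4\exp\big(-C_1\ell/(32B^2)\big).$$

So $\theta^\circ$ is deleted in this round with probability at most $mL\delta'$.

By Lemma 2, except with probability $(1-c_1)^m$, some probe has $\|f_\theta\|_{L^q(\mu)}\ge c_1\alpha=6t_0$. For this probe,

$$(6t_0)^q\le\mathbb E_\mu|f_\theta|^q\le(3t_0)^q+\sum_{t\in\mathcal T}(6t)^q\,\mu\{|f_\theta|\ge3t\}.$$

Hence some $t\in\mathcal T$ satisfies $\mu\{|f_\theta|\ge3t\}\ge2u_t$. By Markov's inequality, except with probability $2\delta'$, at least half of this mass is estimated to within $t/2$. The test then ends the round, unless another test has already done so.

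A round therefore deletes $\theta^\circ$ or leaves the loop in line 3 with probability at most $(1-c_1)^m+(mL+2)\delta'$. For large $C_1$, the sum of these probabilities over at most $C\ell^4(R/\alpha)^q$ rounds is at most $\exp(-\ell)\le\delta$. □

### A.4 Proof of Theorem 1

**Part (1): Theorem 1(a).** Suppose $\|\theta^*-\theta_c\|_2\le R\le2\sqrt dB$. Run Algorithm 1 with

$$\alpha=\frac R{6\sqrt d},\qquad \mathcal C=\big\{\mu:\mathbb E_\mu\|\theta-\bar\theta\|_2^2\ge R^2/16\big\}.$$

This set is closed and convex because variance is concave in $\mu$. For $\mu\in\mathcal C$, (3.1) provides a feature difference $\psi$ with $\mathbb E_\mu(\psi^\top(\theta-\bar\theta))^2\ge R^2/(16d)$. The positive or the negative part carries half of this second moment, so $M(\mu)\ge\alpha$.

On the success event of Lemma 3, the minimax theorem gives

$$\min_c\max_{\theta\in W}\|\theta-c\|_2^2=\max_{\mu\text{ on }W}\mathbb E_\mu\|\theta-\bar\theta\|_2^2<R^2/16.$$

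The minimizing center is within $R/4+\eta\le R/2$ of $\theta^*$.

By (3.1), $\|\theta^*\|_2\le\sqrt dB$. Start at center $0$, with the smallest $k_0\ge0$ such that $2^{k_0}\epsilon\ge\sqrt dB$. For $k=k_0,\dots,1$, apply this step with $R=2^k\epsilon$ and $\delta=2^{-k}/20$. If a candidate set is ever empty, stop with an arbitrary output.

With probability at least $19/20$, the last center $\hat\theta$ satisfies $\mathrm{sp}(Q_{\hat\theta}-Q^*)\le\|\hat\theta-\theta^*\|_2\le\epsilon$. The number of queries is at most

$$\sum_{k\ge1}\frac{C(\log(2d)+k)^6d^{q/2}}{4^k\epsilon^2}\le\frac{Cd^{q/2}\log^6(2d)}{\epsilon^2}.$$

**Part (2): Theorem 1(b).** It suffices to find a $50\epsilon$-optimal policy and then rescale $\epsilon$.

*Step 1. Localization.* Use Part (1) to find a center within $R=\epsilon\sqrt d$ of $\theta^*$. This costs at most $Cd^{q/2-1}\log^6(2d)/\epsilon^2$. Set $\alpha=\epsilon/A$ and form $\mathcal K$ and $W_0$. Then $\eta\le\epsilon$ and

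$$\log|W_0|\le d\log(1+2R/\eta)\le Cd\log(2d).$$

*Step 2. A loss matrix.* For $\theta'\in W_0$, fix a greedy policy $\pi_{\theta'}$ and define

$$D_{\theta',\theta}(s)=V_{Q_\theta}(s)-Q_\theta(s,\pi_{\theta'}(s)),\qquad \Lambda(\theta',\theta)=\sum_s\nu_{\pi_{\theta'}}(s)D_{\theta',\theta}(s).$$

For $\theta\in W_0$ we have $0\le D_{\theta',\theta}\le\mathrm{sp}(Q_\theta-Q_{\theta'})\le2R$. The function $\Lambda$ is $1$-Lipschitz in $\theta$. By (2.1), $\Lambda(\theta',\theta^*)=g^*-g^{\pi_{\theta'}}$.

Let $T$ be the smallest integer with $\gamma^T\le1/(4\sqrt d)$, so that $A^T\le Cd^{\kappa/2}$. From a fixed state, take $T$ uniform actions and reach $s_T$. The variable

$$A^T\,\mathbf 1\{\text{all $T$ actions agree with }\pi_{\theta'}\}\,D_{\theta',\theta}(s_T)$$

has mean within $2R\gamma^T\le\epsilon/2$ of $\Lambda(\theta',\theta)$. It is bounded by $2RA^T$ and has variance at most $4R^2A^T$.

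By Bernstein's inequality and a union bound, $CA^Td^2\log(2d)$ rollouts give an estimate $\hat\Lambda$ accurate to $\epsilon$ on $W_0\times W_0$, with probability at least $19/20$. They use at most $Cd^{\kappa/2+2}\log^2(2d)$ queries. This is within the budget because $\epsilon\le d^{-3/2}$.

*Step 3. Elimination.* Run Algorithm 1 with $\delta=1/20$ and the closed convex set

$$\mathcal C=\big\{\mu:\mathbb E_{\theta\sim\mu}\hat\Lambda(\theta',\theta)\ge3\epsilon\ \text{ for all }\theta'\in W_0\big\}.$$

Given $\mu\in\mathcal C$, its mean lies in the convex set $\mathcal K$, so some $\theta'\in W_0$ is within $\eta$ of $\bar\theta$. With $U=Q_\theta-Q_{\bar\theta}$,

$$D_{\theta',\theta}(s)\le\eta+\sum_a\big(U(s,a)-U(s,\pi_{\theta'}(s))\big)_+.$$

Taking expectations gives $3\epsilon\le\epsilon+\eta+AM(\mu)$, and so $M(\mu)\ge\alpha$. Lemma 3 applies, at a cost of at most $Cd^{q/2-1}\log^6(2d)/\epsilon^2$.

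*Step 4. Choosing the policy.* On success, every $\mu$ on $W$ has some $\theta'$ with $\mathbb E_\mu\hat\Lambda(\theta',\theta)<3\epsilon$. By the minimax theorem, there is a distribution of $\theta'$ with $\mathbb E\hat\Lambda(\theta',\theta)\le3\epsilon$ for every $\theta\in W$. Draw $\theta'$ from it and return $\pi_{\theta'}$.

Since $W$ contains a point within $\eta$ of $\theta^*$, the expected loss is at most $3\epsilon+\epsilon+\eta\le5\epsilon$. It exceeds $50\epsilon$ with probability at most $1/10$. The total failure probability is at most $3/20+1/10=1/4$.

**Part (3): Theorem 1(c).** The number $V_Q(s)-V_{Q'}(s)$ lies between the extreme values of $(Q-Q')(s,\cdot)$. Hence $HQ-HQ'=P_\pi(Q-Q')$ for some randomized rule $\pi$.

Under Assumption 1′, $H^j$ is therefore $C_0\gamma^j$-Lipschitz in span, for any rewards. It follows that $Q^*$ exists and is unique up to a constant. Summing $\mathrm{sp}(H^{j+1}0-H^j0)$ shows that we may take $B=C_0/(1-\gamma)$.

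In Step 1 of Appendix A.2, let $U=Q_\theta-Q_{\bar\theta}$. We can write $Y=\langle\nu-\nu',U-U(z)e\rangle$, where $\nu,\nu'$ are the rows at $z,z'$ of one product $P_{\pi_1}\cdots P_{\pi_J}$ that depends on $\theta$. The positive and negative parts of $\nu-\nu'$ have mass at most $C_0\gamma^J$. They are bounded by $A^JK^J(z,\cdot)$ and $A^JK^J(z',\cdot)$, respectively, and these bounds do not depend on $\theta$. Hölder's inequality gives

$$\|Y\|_{L^q}\le4(C_0\gamma^J)^{1-1/q}A^{J/q}M.$$

As $q>\kappa+1$, this is at most $M/4$ for a large constant $J$.

Lemma 1 holds in every MDP with $\gamma$ replaced by $1$. Step 3 of Appendix A.2 therefore gives $h\le8AM$, and Lemma 2 holds with $c_1/A$ in place of $c_1$. In Part (2), choose $T$ with $C_0\gamma^T\le1/(4\sqrt d)$. Assumption 1 was not used elsewhere. □

## B Proofs in Section 4

### B.1 Proof of Lemma 4

Let $\beta=\rho/(2p)$. There are fewer than $2A^p$ words of length at most $p$. Random sign vectors and Hoeffding's inequality provide unit vectors $v_w\in\mathbb R^m$, with $m=\lceil2\beta^{-2}\log(4A^{2p})\rceil$, whose pairwise inner products are at most $\beta$ in absolute value.

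Write $\omega_{\le j}$ for the prefix of length $j$, and put

$$\iota_w(\omega)=\frac{\langle v_w,v_{\omega_{\le|w|}}\rangle+\beta}{1+\beta},\qquad y_w(\omega)=1-\frac1{1+\rho}\sum_{j=1}^{|w|}\mathbf 1\{w_j\ne\omega_j\}\,\iota_{w_{\le j-1}}(\omega).$$

The number $\iota_w(\omega)$ equals $1$ if $w$ is a prefix of $\omega$, and lies in $[0,2\beta]$ otherwise. In the sum, the first mismatch contributes $1$ and each later mismatch contributes at most $2\beta$. The sum is thus $0$ for a prefix and lies in $[1,1+\rho]$ otherwise. This proves (a).

Appending a letter subtracts a nonnegative quantity, which vanishes for the letter $\omega_{|w|+1}$. This proves (b).

Let $\mathcal U$ be spanned by $1$ and the coordinates of $\mathbf 1\{\omega_j\ne a\}v_{\omega_{\le j-1}}$, for $j\le p$ and $a\in[A]$. It contains every $y_w$ and has dimension at most $1+pAm\le C_Ap^4/\rho^2$. □

### B.2 Proof of Lemma 5

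Set $v=(1+x/2)^k$, so that $x^k=\psi(v):=2^k(v^{1/k}-1)^k$. The derivative

$$\psi'(v)=2^k\Big(\frac x{2+x}\Big)^{k-1}$$

is increasing and lies in $[0,\lambda]$ for $x\in[0,2\rho]$. Also, $\psi(1)=0$.

The piecewise linear interpolant of $\psi$ at the points corresponding to $\mathcal X\cup\{0\}$ therefore has the form $\sum_ic_i(v-\tau_i)_+$, with $c_i\ge0$, $\sum_ic_i\le\lambda$ and $\tau_i\in[1,2^k]$. Give $\tau_i$ probability $c_i/\lambda$, and put the remaining probability at $2^k$, where it contributes zero. □

### B.3 Proof of Theorem 2

Every instance below resets to a fixed state $s_0$ with probability at least $1-\gamma$ at each step, so Assumption 1 holds. Rewards are Bernoulli with means in $[1/4,3/4]$, independent of the next state.

Consider two instances with the same transitions and reward means $r,r'$. The chain rule bounds the divergence between the laws of an algorithm's transcript by

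$$\mathrm{KL}(\mathbb P_r\|\mathbb P_{r'})\le6\sum_z\mathbb E_r[N_z]\,(r(z)-r'(z))^2,\tag{B.1}$$

where $N_z$ counts queries at $z$. Let $N$ be the query budget.

**Part (1): the exponents $\kappa/2$ and $\kappa/2-1$.**

*Step 1. Parameters.* Fix an integer $k\ge3$ and an amplitude $0<\Delta\le1/8$. For large $d$, set

$$p=\left\lfloor\frac{(1-2/k)\log d}{2\log(1/\gamma)}\right\rfloor,\qquad \rho^{k-1}=4^{-k}\gamma^{p+1},\qquad n=1+\lceil p\log_2A\rceil,\qquad \Delta_i=2^{-ki}\Delta.$$

Then $\rho\le1/4$ and $\lambda=2^{-k}\gamma^{p+1}$.

A *history* $h$ is a list of $|h|\le n$ words of length $p$. Define $x_h\in\mathcal U$ by $x_\emptyset=0$ and $x_{(h,w)}=x_h/2+y_w$. Always $0\le x_h(\omega)\le2$. If no word in $h$ equals $\omega$, then $x_h(\omega)\le2\rho$. Take $\tau$ from Lemma 5, with $\mathcal X$ the set of all values $x_h(\omega)$ that lie in $[0,2\rho]$.

*Step 2. Transitions.* There are three kinds of states:

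- guessing states $[h,w]$, with $|h|<n$ and $|w|<p$;
- decision states $\langle h,\tau\rangle$, with $1\le|h|\le n$ and $\tau$ in the support of the price;
- a state $\bot$.

Let $s_0=[\emptyset,\emptyset]$. With probability $1-\gamma$ the next state is $s_0$. Otherwise it follows a kernel $P^\circ$, defined as follows.

At $[h,w]$, action $a$ leads to $[h,wa]$ if $|wa|<p$. If $|wa|=p$, it leads to $\langle(h,wa),\tau\rangle$ with a fresh $\tau$. At $\langle h,\tau\rangle$, action $1$ leads to $[h,\emptyset]$ if $|h|<n$. All remaining moves lead to $\bot$. None of this depends on $\omega$.

*Step 3. Values and rewards.* With $x$ and $y$ evaluated at $\omega$, define

$$\begin{aligned}
Q^\omega([h,w],a)&=\Delta_{|h|}\,\gamma^{p-1-|w|}\,(x_h/2+y_{wa})^k,\\
Q^\omega(\langle h,\tau\rangle,1)&=\Delta_{|h|}\,\gamma^p\,\big((1+x_h/2)^k-\tau\big),
\end{aligned}$$

and let $Q^\omega=0$ elsewhere. Since $x_\emptyset=0$ and $2^k\Delta_i\le\Delta$ for $i\ge1$, we have $|Q^\omega|\le\Delta$.

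Give instance $\omega$ the mean rewards

$$r^\omega=\tfrac12+Q^\omega-\gamma P^\circ V_{Q^\omega}\in[1/4,3/4].$$

Then $HQ^\omega-Q^\omega$ is the constant $\frac12+(1-\gamma)V_{Q^\omega}(s_0)$. Hence $Q^\omega$ is the optimal $Q$-function of this instance.

For each $z$, the function $\omega\mapsto Q^\omega(z)$ lies in the span of $k$-fold products of elements of $\mathcal U$. For large $d$, the dimension of that span is at most

$$(C_Ap^4\rho^{-2})^k\le C_{A,\gamma,k}\,(\log d)^{4k}\,d^{(k-2)/(k-1)}\le d.$$

Let $\phi(z)$ be the coefficient vector of this function in a fixed basis, padded with zeros. These features do not depend on $\omega$. Assumption 2 holds, with $\theta^*$ given by the values of the basis functions at $\omega$.

*Step 4. Rewards reveal little.* Define a reference reward by $r^0(\langle h,\tau\rangle,1)=\frac12-\Delta_{|h|}\gamma^p\tau$, and $r^0=\frac12$ elsewhere. We compare $r^\omega$ with $r^0$ at each kind of pair.

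- At a guess that does not complete a word, they agree by Lemma 4(b).
- At a guess that completes a history $h$, with $|h|=i$, their difference is
$$\Delta_{i-1}\Big(x_h^k-\lambda\,\mathbb E\big[((1+x_h/2)^k-\tau)_+\big]\Big).$$
By Lemma 5 it vanishes unless $\omega$ occurs in $h$. Its absolute value is always at most $2\Delta$.
- At $(\langle h,\tau\rangle,1)$ with $|h|<n$, they agree because $\max_ay_a=y_\emptyset=1$. When $|h|=n$, they differ by at most $2^k\Delta_n\le\Delta A^{-p}$.
- At all other pairs, both equal $\frac12$.

For uniform $\omega$, every $z$ therefore satisfies $\mathbb E_\omega(r^\omega(z)-r^0(z))^2\le4n\Delta^2A^{-p}$. By (B.1),

$$\mathbb E_\omega\mathrm{KL}(\mathbb P_{r^0}\|\mathbb P_{r^\omega})\le24Nn\Delta^2A^{-p}.$$

Under $r^0$, a guess of the first letter $\omega_1$ is correct with probability $1/A\le1/2$. By Pinsker's and Jensen's inequalities, success probability $3/4$ requires the average divergence to be at least $1/8$. Identifying $\omega_1$ thus requires

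$$N\ge\frac{A^p}{192\,n\Delta^2}.\tag{B.2}$$

*Step 5. Putting together.* For $\omega\ne\omega'$, compare a pair at $\bot$ with the pair that completes the word $\omega$ in the first round. This gives

$$\mathrm{sp}(Q^\omega-Q^{\omega'})\ge\Delta(1-\rho^k)\ge\Delta/2.$$

With $\Delta=5\epsilon$, an $\epsilon$-accurate estimate therefore identifies $\omega$.

At $s_0$, every action other than $\omega_1$ has gap at least $\Delta\gamma^p/2$, and $\nu_\pi(s_0)\ge1-\gamma$ for every $\pi$. Take $\Delta=5\epsilon/((1-\gamma)\gamma^p)$. By (2.1), an $\epsilon$-optimal policy has $\pi(\omega_1|s_0)\ge3/5$, so it identifies $\omega_1$.

Since $\gamma^p\ge d^{-1/2}$, both choices satisfy $\Delta\le1/8$ in their respective ranges of $\epsilon$. Also, $A^p\ge d^{(1-2/k)\kappa/2}/A$. For a constant $c=c(A,\gamma,k)>0$, (B.2) now gives

$$N_Q\ge\frac{c\,d^{(1-2/k)\kappa/2}}{\epsilon^2\log d},\qquad N_\pi\ge\frac{c\,d^{(1-2/k)\kappa/2-1}}{\epsilon^2\log d}.$$

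Choosing $k>\kappa/\zeta$ gives the exponents $\kappa/2-\zeta$ and $\kappa/2-1-\zeta$.

**Part (2): the exponents $2$ and $1$.** We use Assouad's argument. Let $\theta$ be uniform on $\{\pm\Delta\}^d$, and let $\theta^{(i)}$ be $\theta$ with sign $i$ reversed. The expected fraction of wrong signs of any estimate is at least

$$\tfrac12\big(1-\mathbb E_{\theta,i}\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta^{(i)}})\big),$$

where $i$ is uniform. If that fraction is at most $1/8$ with probability $3/4$, its expectation is at most $3/8$. Pinsker's inequality then forces

$$\mathbb E_{\theta,i}\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta^{(i)}})\ge1/8.\tag{B.3}$$

In both families below, all transition rows are equal and $r=\frac12+Q_\theta$. Hence $Q^*=Q_\theta$ up to a constant.

For (a), take $\mathcal S=\{\pm1\}^d$, $\phi(s,a)=s/d$ and $\Delta=4\epsilon$, and send every transition to $s_0$. The quantity $\mathrm{sp}(Q_\theta-Q_{\theta'})$ equals $4\Delta$ times the fraction of differing signs. So the sign vector nearest to an $\epsilon$-accurate estimate has at most $d/8$ errors. Reversing one sign changes every reward mean by $2\Delta/d$. By (B.1) and (B.3), $N\ge d^2/(192\Delta^2)$.

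For (b), take $\mathcal S=[d]$, with the next state equal to $s_0$ with probability $1-\gamma$ and uniform otherwise. Let $\phi(i,1)$ be the $i$-th unit vector and let all other features be zero. Set $\Delta=16\epsilon/\gamma$, which is at most $1/4$ for large $d$.

Estimate $\theta_i$ as positive exactly when $\pi(1|i)\ge1/2$. By (2.1), each wrong sign costs at least $\gamma\Delta/(2d)$ in average reward. An $\epsilon$-optimal policy thus gives at most $d/8$ errors. Reversing sign $i$ changes only the reward at $(i,1)$, by $2\Delta$. By (B.1) and (B.3), $N\ge d/(192\Delta^2)$.

Taking the larger of the bounds from Parts (1) and (2) proves the theorem. □

### B.4 Proof of Corollary 1

The average-reward statements follow from Theorem 2 and Theorem 1, with $q$ arbitrarily close to $\max\{4,\kappa\}$.

Consider a discounted MDP with kernel $P^\circ$, initial state $s_0$ and optimal function $Q^*_\gamma$. Its *reset version* has kernel $\gamma P^\circ+(1-\gamma)\delta_{s_0}$ and can be simulated query by query. It satisfies Assumption 1, its average-reward Bellman equation is solved by $Q^*_\gamma$, and $g^\pi=(1-\gamma)V^\pi_\gamma(s_0)$. Theorem 1(b) with accuracy $(1-\gamma)\epsilon$ gives the upper bound for policies.

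For estimation, Part (1) of Appendix A.4 gives, with probability $19/20$, a function $\hat Q$ with $\|\hat Q-Q^*_\gamma-ce\|_\infty\le\epsilon'$ for an unknown scalar $c$. At any one pair, the discounted residual $r+\gamma P^\circ V_{\hat Q}-\hat Q$ is within $2\epsilon'$ of $-(1-\gamma)c$. By Hoeffding's inequality, $O(B^2/\epsilon'^2)$ queries estimate this residual to within $\epsilon'$ with probability $19/20$. Taking $\epsilon'=(1-\gamma)\epsilon/4$ and subtracting the estimated constant gives sup-norm error at most $\epsilon$.

Conversely, every instance in Appendix B.3 is the reset version of a discounted MDP with known transitions. After one constant feature is added, its discounted optimal $Q$-function is linear. Sup-norm error $\epsilon$ implies span error at most $2\epsilon$, and discounted loss $\epsilon$ at $s_0$ implies average-reward loss at most $\epsilon$. Theorem 2 in dimension $d-1$ therefore gives the lower bounds. □
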